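# ℓp-Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone games stay well behaved when they are combined. In any network assembled from them, with strongly convex private costs, the equilibrium is unique and easy to compute. We determine which other interactions have these properties. Our results cover smooth nonlinear interactions in any dimension, subject to a connectedness condition. We prove that equilibrium is unique on every network if and only if the interactions are monotone in an $\ell_p$ sense, for some $p\in[1,\infty]$ and some state-dependent unit of length. Every value of $p$ is needed. Uniqueness alone therefore forces a sensitivity bound that is independent of the network. For interactions given by rational functions, we then prove a complexity dichotomy. Approximate equilibria can be found in polynomial time for $\ell_p$-monotone, supermodular, and one-sided potential interactions, and are PPAD-hard to find in every other case. For example, networks of two-player resource allocation games become PPAD-hard once the two sides of a contest value the resource differently.

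## 1 Introduction

Computing a Nash equilibrium is intractable in general, so algorithmic game theory (AGT) studies games with structure. Gemp and Mahadevan (2017) argued that monotonicity is a basic structure of this kind, playing the part for games that convexity plays for optimization. They compared it with smoothness and social convexity, and gave guarantees that survive when players and interactions are replaced over time.

A system that changes in this way needs a property that holds for *every* arrangement of its interactions. Monotonicity is such a property, because it is preserved by sums. Is it the only one?

We fix a list of interactions, such as a contest or a market, and consider all networks that can be built from them. We ask when all these networks have unique equilibria, and when their equilibria can be computed. The interactions may be nonlinear, involve many players, and distinguish between sorts of players. We do not assume that the list is closed under shifting, rotating, or rescaling strategies.

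The contributions are

- a family of conditions, $\ell_p$-monotonicity, that contains monotonicity and diagonal dominance,
- a proof that this family is necessary and sufficient for uniqueness on every network,
- a dichotomy between polynomial time and PPAD-hardness,
- and sharp thresholds for concrete games.

## 2 Technical Background

In a *convex game*, player $i$ picks $x_i$ from a compact convex set $\mathcal X_i$ and pays a cost $f^{(i)}(x)$ that is convex in $x_i$. All costs are twice continuously differentiable. The *map* of the game is $F=(\nabla_i f^{(i)})_i$. Equilibria exist (Rosen 1965). They are the profiles satisfying

$$\langle F_i(x),x_i-y\rangle\le\epsilon\qquad\text{for all } i \text{ and } y\in\mathcal X_i \tag{1}$$

with $\epsilon=0$. An *$\epsilon$-equilibrium* is a profile at which no player can gain more than $\epsilon$. By convexity, (1) implies this. The game is *monotone* if $\langle v,DF(x)v\rangle\ge0$ for all $x$ and $v$.

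We write $|\cdot|$ for the Euclidean norm, $\|v\|_p$ for the $\ell_p$ norm of $(|v_i|)_i$, and $\Pi$ for projection onto $\prod_i\mathcal X_i$. We use three results from the literature.

**Fact 1** (Fiedler and Pták 1962). *Let $P$ be a P-matrix, meaning that all its principal minors are positive. Then there is $c>0$ with $\max_i v_i(Pv)_i\ge c\|v\|_\infty^2$ for all $v$.*

**Fact 2** (Pólya 1928). *If a real polynomial $R$ of degree $n$ is negative on $[0,\infty)$, then for large $m$ all $n+m+1$ coefficients of $(1+z)^mR(z)$ are negative.*

**Fact 3** (Bernasconi et al. 2026; see also Anagnostides et al. 2026). *Let $f$ be a quadratic polynomial in $n$ variables with coefficients in $[-1,1]$, and give each variable a sign $\varsigma_i=\pm1$. For some $\epsilon_0=1/\mathrm{poly}(n)$, it is PPAD-hard to find $x\in[0,1]^n$ with $\varsigma_i\,\partial_if(x)(x_i-y)\le\epsilon_0$ for all $i$ and $y\in[0,1]$.*

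## 3 Network Games & ℓp-Monotonicity

There are finitely many *sorts* of player. Sort $a$ has a compact convex strategy space $K_a\subset\mathbb R^{d_a}$ with nonempty interior.

**Definition 1** (Language, Network). *A rule is a convex game whose players, called roles, have assigned sorts and range over the corresponding spaces. A language $\Gamma$ is a finite set of rules.*

*In a $\Gamma$-network, each player has a sort $a$, a nonempty compact convex set $\mathcal X_i\subseteq K_a$, and a convex quadratic private cost. There are finitely many interactions. Each consists of a rule, a positive weight, and distinct players of the right sorts to fill the roles. A player pays her private cost plus the weighted costs of her roles.*

We write $G$ for the map of a rule and $F$ for the map of a network. A *type* is a sort together with a strategy $\xi\in K_a$ and a unit vector $e\in\mathbb R^{d_a}$. It describes a player at $\xi$ moving along $e$. The types form a compact space $\mathcal T$.

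**Definition 2** (Connected). *Type $(\xi',e')$ influences type $(\xi,e)$ if some rule has distinct roles $r,s$ of the respective sorts and a profile with $x_r=\xi$, $x_s=\xi'$ and $\langle e,D_sG_r(x)e'\rangle\ne0$. A language is connected if a nonempty chain of influences leads from every type to every type.*

With one sort and analytic rules, this asks only that each type influence some type and be influenced by some type. Indeed, the types influenced by $\tau$ and the types influencing $\tau'$ then form dense open sets, which must meet.

A *gauge* is a function $\rho:\mathcal T\to[1,\kappa]$, for some finite $\kappa$, with $\rho(\xi,e)=\rho(\xi,-e)$. Given a rule, a profile $x$ and a displacement $v$, define for each role with $v_r\neq0$

$$\ell_r=\rho\Big(x_r,\frac{v_r}{|v_r|}\Big)|v_r|,\qquad \chi_r=\frac{\langle v_r,(DG(x)v)_r\rangle}{|v_r|^2}.$$

Thus $\ell_r$ measures how far role $r$ has moved, and $\chi_r$ is the rate at which its gradient pulls it back.

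**Definition 3** ($\ell_p$-Monotone). *A language is $\ell_p$-monotone if there is one gauge such that, for every rule, $x$ and $v$,*

$$\sum_{r:\,v_r\ne0}\ell_r^{\,p}\,\chi_r\ge0\quad(1\le p<\infty),\qquad\qquad \chi_r\ge0\ \text{ whenever }\ell_r=\max_s\ell_s\quad(p=\infty). \tag{2}$$

Taking $p=2$ and $\rho=1$ gives monotonicity. A gauge that is constant on each sort gives Rosen's weighted monotonicity at $p=2$. For scalar strategies, it gives weighted column and row diagonal dominance at $p=1$ and $p=\infty$.

### 3.1 Uniqueness on Every Network

**Theorem 1.** *For a connected language $\Gamma$, the following are equivalent.*

*(a) Every $\Gamma$-network with strongly convex private costs has a unique equilibrium.*

*(b) $\Gamma$ is $\ell_p$-monotone for some $p\in[1,\infty]$.*

*(c) There are $p$ and $\kappa$ with the following property. Let $x$ be an equilibrium of any $\Gamma$-network with $\alpha$-strongly convex private costs, and let $x'$ be an equilibrium after its map $F$ is replaced by $F+b$ for a constant vector $b$. Then*

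$$\|x-x'\|_p\le\frac\kappa\alpha\,\|b\|_p. \tag{3}$$

The proof is in Appendices A.1–A.4. Statement (a) is qualitative and mentions no norm. It nevertheless implies (3), whose constant does not depend on the number of players, their degrees, or the interaction weights.

This bears directly on online games. Suppose an adversary rewires such a network at each step while keeping the strategy sets. Applying (3) with $b=(F_{t+1}-F_t)(x^*_{t+1})$ shows that the equilibrium moves by at most $\kappa/\alpha$ times the change in the map.

For scalar strategies, the gauge supplies a link function for mirror descent (see Appendix A.5).

**Proposition 1.** *Let $\Gamma$ be $\ell_p$-monotone with $1<p<\infty$ and all $d_a=1$. There are increasing bi-Lipschitz functions $\psi_a$ such that, on every network and with $\Delta_i=\psi(x_i)-\psi(y_i)$,*

$$\sum_{i:\,\Delta_i\neq0}|\Delta_i|^{p-2}\Delta_i\,\big(F_i(x)-F_i(y)\big)\ge0. \tag{4}$$

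Consequently, $\|\Delta\|_p$ never increases between two runs of the mirror flow $\frac{d}{dt}\psi(x_i)=-F_{t,i}(x)$, however the network changes.

### 3.2 The Tractable Languages

Two further structures permit computation without uniqueness.

**Definition 4** (Supermodular). *All $d_a$ equal $1$, and the sorts have signs $\varsigma$ such that $\varsigma_r\varsigma_s\,\partial_sG_r\le0$ in every rule for all $r\ne s$.*

**Definition 5** (One-Sided Potential). *There are nowhere-zero $C^1$ functions $w_a$ on $K_a$, constant when $d_a\ge2$, such that every rule satisfies two conditions.*

1. *The field $(w(x_r)G_r(x))_r$ is a gradient.*
2. *For every $v$ supported on the roles with $w<0$, we have $\sum_r|w(x_r)|\,\langle v_r,(DG(x)v)_r\rangle\ge0$.*

This class contains weighted potential games. It also contains two-team zero-sum games whose objective is jointly concave for the maximizing team.

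Call $\Gamma$ *rational* if its costs are rational functions with rational coefficients and no poles on their domains. An input network has rational data, and its strategy sets are polytopes listed by their vertices. Let $L$ bound the length of the input and the absolute values of its numbers.

**Theorem 2.** *Fix a connected rational language $\Gamma$. If $\Gamma$ is $\ell_p$-monotone for some $p$, supermodular, or one-sided potential, then an $\epsilon$-equilibrium of any $\Gamma$-network can be computed in time $\mathrm{poly}(L,1/\epsilon)$. Otherwise the problem is PPAD-hard, even when $L$ and $1/\epsilon$ are polynomial in the input length.*

The proof is in Appendices A.6–A.8.

### 3.3 Summary

The main step turns violations of (2), a different one for each $p$, into a single network with two equilibria. We round the sizes of displacements to powers of a number $\lambda>1$. Each violation then becomes a polynomial that is negative at $\lambda^{p-1}$, and placing a rule at several scales multiplies it by a polynomial with nonnegative coefficients. Pólya's theorem yields a combination whose coefficients are all negative. In the corresponding network, every player is pushed further in the direction of her displacement.

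This network can also cancel the curvature of a player's cost. The remaining obstacles to simulating a hard problem are a sign pattern and a symmetry, which lead to Definitions 4 and 5.

## 4 AGT Background and Related Work

Rosen (1965) and Gale and Nikaido (1965) gave the classical sufficient conditions for uniqueness. Scutari et al. (2014) and Parise and Ozdaglar (2019) developed monotonicity, dominance and P-matrix conditions for games on a given network. These are the closest predecessors of Theorem 1, which fixes the interactions, lets the network vary, and proves necessity. Our sufficiency proof uses the standard normal map (Facchinei and Pang 2003).

With $\rho=1$, condition (2) is accretivity in the norm $\|\cdot\|_p$ (Kato 1967; Davydov et al. 2024). State-dependent gauges appear in contraction analysis (Forni and Sepulchre 2014). The appearance of $\ell_p$ without a prior choice of norm resembles Krivine's theorem (1976). Patching pointwise positivity into positivity of coefficients is an idea found in Einsiedler, Mouat, and Tuncel (2003).

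Classifying a problem by its allowed local interactions goes back to Schaefer (1978). Cohen et al. (2013) used linear programming duality to describe the gadgets available in discrete optimization. For games, Cai and Daskalakis (2011) showed that mixing zero-sum and coordination edges is PPAD-hard. Papadimitriou and Peng (2021) proved a dichotomy for pure equilibria of public goods games, and Jiang and Safari (2010) proved one for classes of graphs. Our algorithms for Definitions 4 and 5 adapt known methods (Topkis 1979; Lin, Jin, and Jordan 2020). The main content of Theorem 2 is that the three classes exhaust the tractable cases.

## 5 Applications

Each example has a single sort and is connected. None is supermodular or one-sided potential: at some profile, one cross derivative is positive and the opposite one is not. Parameters are rational in statements about complexity.

### 5.1 Every Exponent Occurs

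On $[0,1]^2$, give the two roles the costs $\frac a2x^2+xy$ and $\frac b2y^2$, with $a,b\ge0$. The Jacobian is

$$DG=\begin{pmatrix}a&1\\0&b\end{pmatrix}.$$

Placing both roles at the same point cancels the gauge. So for finite $p$, the rule is $\ell_p$-monotone exactly when $a-t+bt^p\ge0$ for all $t\ge0$. For $p=\infty$ the condition is $a\ge1$.

These conditions require $a+b\ge1$. If $a+b=1$, Young's inequality shows that $p=1/b$ works. No other $p$ works, since $a-t+bt^p$ vanishes at $t=1$ with derivative $bp-1$.

The rule is therefore tractable when $a+b\ge1$ and PPAD-hard when $a+b<1$. Ordinary monotonicity requires the stronger condition $4ab\ge1$. Every rule on the line $a+b=1$ is tractable, but any two distinct rules on this line form a PPAD-hard language.

### 5.2 The Gauge Must Vary

On $[1,2]^2$, take the costs $xy^2$ and $-yx^2$. For $p=2$ and $\rho(\xi)=\sqrt\xi$, the sum in (2) is identically zero. All networks of this rule therefore satisfy (3) with $\kappa=\sqrt2$. No constant gauge works for any $p$, because $v=(1,\pm1)$ gives $\chi_1+\chi_2=\pm2(y-x)$.

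### 5.3 Resource Allocation

Two users bid $x,y\in[\delta,1]$ for proportional shares of a resource. Their costs are $-\beta x/(x+y)$ and $-y/(x+y)$, where $\beta>0$, so

$$DG=\frac1{(x+y)^3}\begin{pmatrix}2\beta y&\beta(y-x)\\x-y&2x\end{pmatrix}.$$

For $\beta=1$ the rule is monotone. Gemp and Mahadevan (2017, Appendix A.9) give $\beta=1/2$ as a smooth, socially convex game that is not monotone.

Put two players at $\delta$ and two at $1$, and join every low bidder to every high bidder. Let the low bidder take the first role on one perfect matching and the second role on the other. As $\delta\to0$, the network Jacobian tends to

$$\begin{pmatrix}(2+2\beta)I&B\\-C&0\end{pmatrix},\qquad B=\begin{pmatrix}\beta&1\\1&\beta\end{pmatrix},\quad C=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}.$$

Its determinant is $-(1-\beta^2)^2$. Lemma 3 below rules out negative eigenvalues for $\ell_p$-monotone languages. Hence, for every $\beta\neq1$ and sufficiently small $\delta$, networks of this rule are PPAD-hard. Smoothness and social convexity of each interaction do not make a network tractable.

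## 6 Conclusion & Future Work

For connected languages, monotonicity accounts for all uniqueness that holds across networks, provided the exponent and the unit of length may vary. Unless PPAD is solvable in polynomial time, complementarity and one-sided potentials are the only other sources of tractability for rational rules.

We have not classified disconnected languages, where different parts may use different exponents. Our algorithm for general gauges is centralized, and we do not know whether uncoupled learning can match it. We also do not know how to decide $\ell_p$-monotonicity from the rules.

## A Appendix

### A.1 Sections and Network Matrices

Fix a rule, a profile $x$, some of the roles, and a unit vector $e_r$ for each chosen role. The matrix $J_{rs}=\langle e_r,D_sG_r(x)e_s\rangle$ is a *section*, and its index $r$ has type $(x_r,e_r)$. Its diagonal is nonnegative.

A *network matrix* has typed indices. It is the sum of a nonnegative diagonal matrix and positive multiples of sections, each placed on distinct indices of matching types. Principal submatrices of network matrices are network matrices.

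If its types have interior points, a network matrix $M$ comes from a network. An index of type $(\xi_i,e_i)$ becomes a player choosing $\xi_i+t_ie_i$, with $t_i$ in a short interval. Each section becomes an interaction, whose omitted roles are filled by new players with one-point strategy sets. The diagonal part becomes private costs. The marginal costs $\phi_i=\partial f^{(i)}/\partial t_i$ then satisfy

$$\phi(t)=\phi(0)+Mt+o(|t|), \tag{5}$$

and linear private costs give $\phi(0)$ any desired value.

Call $M$ *reversing* if some $u$ has $u_i(Mu)_i<0$ for every $i$. This property survives small changes in the types, profiles and weights.

For a set $T$ of types, call $(p,\rho)\in[1,\infty]\times(0,\infty)^T$ *admissible on $T$* if (2) holds with $\ell_r=\rho_r|v_r|$ and $\chi_r=(Jv)_r/v_r$. This is required for all sections with types in $T$ and all real $v$ without zero entries. Throughout, a quantity indexed by types is evaluated at an index through that index's type.

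### A.2 Finitely Many Types

**Lemma 1.** *Let $T$ be finite, and suppose nonempty chains of influence within $T$ lead from each of its types to each. If no pair is admissible on $T$, then there is a reversing network matrix.*

*Proof.* All sections below have types in $T$. A *test* is a pair $(M,v)$, where $M$ is a direct sum of positive multiples of sections and $v$ has no zero entries. Put $c_j=\operatorname{sgn}(v_j)(Mv)_j$.

**Step 1: a scale for each type.** Let $O_\tau$ be the set of $s$ in the probability simplex on $T$ for which some section has an index $r$ of type $\tau$ with

$$J_{rr}s_r<\sum_{j\ne r}|J_{rj}|s_j. \tag{6}$$

These sets are relatively open. Every positive $s$ lies in one of them, because $(\infty,1/s)$ is not admissible. If $s$ has a zero coordinate, some type $\tau$ with $s_\tau=0$ is influenced by a type with a positive coordinate, and then $s\in O_\tau$.

Choose continuous $\psi_\tau\ge0$ that are positive exactly on $O_\tau$. By Brouwer's theorem, some $s$ equals $\psi(s)/\sum_\tau\psi_\tau(s)$. The last observation shows that this $s$ has no zero coordinate. Hence it lies in every $O_\tau$. Fix this $s$.

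The *height* of index $j$ in a test is $h_j=|v_j|/s_j$. For $q\ge0$ define $E(q)\in\mathbb R^T$ by

$$E_\tau(q)=\sum_{j\text{ of type }\tau}c_jh_j^{\,q}.$$

Inequalities between vectors are coordinatewise.

For each $\tau$, take the section in (6) with $v_r=s_r$. Give the other entries height $1-\zeta$ and signs opposite to $J_{rj}$. For small $\zeta>0$ we get $c_r<0$. Call the direct sum of these tests the *top test*. It has exactly one index of each type at its maximum height $1$, and $c_j<0$ at these indices. There is therefore a $q_0$ such that $E(q)<0$ for all $q\ge q_0$, uniformly over small perturbations of the lower entries.

**Step 2: bounded exponents.** Fix $q\ge0$. We claim that some test has $E(q)<0$. The vectors $E(q)$ form a convex cone. If it misses the open negative orthant, there is a nonzero $\omega\ge0$ such that every test satisfies

$$0\le\langle\omega,E(q)\rangle=\sum_j\omega_js_j^{-q}|v_j|^{q+1}\,\frac{(Mv)_j}{v_j}.$$

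If $\omega>0$, this gives an admissible pair with $p=q+1$. Otherwise, a type with $\omega=0$ influences a type with $\omega>0$. In the corresponding $2\times2$ section, a large entry of the right sign at the influencing index violates the inequality. This proves the claim.

By compactness, finitely many tests cover $[0,q_0]$, and they still do so after small perturbations. Choose $\lambda>1$ close to $1$. Round all heights in these tests and in the top test to integer powers of $\lambda$, leaving height $1$ unchanged.

**Step 3: polynomials.** Multiply each test vector by a power of $\lambda$ so that its heights are $\lambda^{n_j}$ with integers $n_j\ge0$. Define a vector of polynomials by

$$P_\tau(z)=\sum_{j\text{ of type }\tau}c_jz^{n_j}.$$

Then $P(\lambda^q)=E(q)$, so at each $z\ge1$ one of our tests has $P(z)<0$. By continuity, this holds for all $z\ge z_0$, for some $z_0\in(0,1)$.

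One more test covers $[0,z_0]$. For each $\tau$, take a $2\times2$ section with first index of type $\tau$ and $J_{12}\ne0$. Use heights $1$ and $\lambda^m$, with signs making $J_{12}v_1v_2<0$. As $m\to\infty$, we have $\lambda^{-m}c_1\to-|J_{12}|s_2$, while $\lambda^{-m}c_2z^m\to0$ uniformly on $[0,z_0]$. For large $m$, the direct sum over $\tau$ has $P<0$ on $[0,z_0]$.

**Step 4: negative coefficients.** Index the tests by $\nu$, and let $N_\nu$ be the largest $n_j$ in test $\nu$. The function $P^\nu(z)/(1+z)^{N_\nu}$ is continuous on $[0,\infty]$. At each point one of these functions is negative, with the top test serving at $\infty$. A partition of unity gives continuous $\pi_\nu\ge0$ with

$$\sum_\nu\pi_\nu(z)\,\frac{P^\nu(z)}{(1+z)^{N_\nu}}<0\qquad\text{on }[0,\infty].$$

Replace $\pi_\nu$ by its Bernstein approximation of degree $n-N_\nu$ in the variable $z/(1+z)$. This has the form $Q_\nu(z)/(1+z)^{n-N_\nu}$, where $Q_\nu$ has nonnegative coefficients and degree at most $n-N_\nu$. For large $n$ the inequality persists. Thus each coordinate of $R=\sum_\nu Q_\nu P^\nu$ has degree exactly $n$ and is negative on $[0,\infty)$.

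Multiply every $Q_\nu$ by the same large power of $1+z$, and increase $n$ accordingly. By Fact 2, the coefficient of $z^l$ in $R_\tau$ is now negative for all $\tau$ and all $0\le l\le n$.

**Step 5: the network.** Number the indices of each test from $1$, and let $K$ bound the sizes of the tests. Take the index set $T\times\{0,\dots,n\}\times\{\pm1\}\times\mathbb Z_K$, and put

$$u_{(\tau,l,\sigma,k)}=\sigma s_\tau\lambda^l.$$

For each test $(M^\nu,v)$, each term $\gamma z^m$ of $Q_\nu$, and each $(\sigma,k)$, add a copy of $\gamma\lambda^{-m}M^\nu$ with its index $j$ placed at

$$(\tau_j,\ n_j+m,\ \sigma\operatorname{sgn}v_j,\ k+j).$$

These positions are distinct, so the sum $M$ is a network matrix. On such a copy, $u$ equals $\sigma\lambda^mv$. Index $j$ therefore contributes $\gamma c_j$ to $\operatorname{sgn}(u_i)(Mu)_i$ at its position $i$. As $(\sigma,k)$ varies, index $j$ visits each position beginning with $(\tau_j,n_j+m)$ exactly once.

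So at $i=(\tau,l,\sigma,k)$, the number $\operatorname{sgn}(u_i)(Mu)_i$ is the coefficient of $z^l$ in $R_\tau$, which is negative. □

### A.3 Theorem 1: Uniqueness ⟹ ℓp-Monotone

**Lemma 2.** *A connected language with no reversing network matrix is $\ell_p$-monotone for some $p$.*

*Proof.* Suppose $(p,\rho)$ is admissible on the types of a $2\times2$ section with $J_{12}\ne0$. Take $v=(1/\rho_1,\,-\operatorname{sgn}(J_{12})/\rho_2)$. Both lengths equal $1$, so for every $p$,

$$0\le\chi_1+\chi_2\le J_{11}+J_{22}-|J_{12}|\frac{\rho_1}{\rho_2}+|J_{21}|\frac{\rho_2}{\rho_1}.$$

It follows that

$$\frac{\rho_1}{\rho_2}\le\max\Big\{1,\ \frac{J_{11}+J_{22}+|J_{21}|}{|J_{12}|}\Big\}. \tag{7}$$

Fix a type $o$. Every type $\tau$ lies on a closed chain of influence through $o$. Any type near $\tau$ is influenced by the predecessor of $\tau$ and influences its successor, with uniform bounds in (7). Finitely many such neighborhoods cover $\mathcal T$. Let $T_0$ be the union of their chains.

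Every finite $T\supseteq T_0$ then satisfies the chain hypothesis of Lemma 1, and so has an admissible pair. If we normalize $\rho_o=1$, then (7) gives $1/C\le\rho\le C$ on $T$, with $C$ independent of $T$.

The space $[1,\infty]\times[1/C,C]^{\mathcal T}$ is compact in the product topology. Its pairs that are admissible on $T$ form a closed set. Indeed, a violation at finite $p$ persists nearby. A violation at $p=\infty$ can be perturbed to have a unique longest index, and it then persists for large $p$ and nearby $\rho$.

These closed sets have the finite intersection property, so some pair is admissible on all of $\mathcal T$. For each pair $\pm e$, keep one of the two values of $\rho$. This is allowed because admissibility covers both signs of each $v_r$. Multiplying by $C$ gives a gauge satisfying (2). □

Now suppose (b) fails. Lemma 2 gives a reversing matrix $M$ with vector $u$, and we may move its types to interior points. Build the network in (5) with $\phi(0)=0$. For small $\delta>0$, the numbers $a_i=-\phi_i(\delta u)/(\delta u_i)$ are positive. Add the private costs $\frac{a_i}2|x_i-\xi_i|^2$, and give the one-point players any strongly convex cost. All marginal costs $\phi_i$ now vanish at both $t=0$ and $t=\delta u$. Both are equilibria, so (a) fails. □

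### A.4 Theorem 1: ℓp-Monotone ⟹ Bounded Sensitivity

**Lemma 3.** *Let $\Gamma$ be $\ell_p$-monotone with a gauge bounded by $\kappa$, and consider a network with $\alpha$-strongly convex private costs. Let $\alpha,\beta\ge0$ with $\alpha+\beta>0$. If*

$$\langle v_i,(DF(x)v)_i\rangle+\beta|v_i|^2\le\langle v_i,y_i\rangle\quad\text{for all }i,$$

*then $\|v\|_p\le\kappa\|y\|_p/(\alpha+\beta)$.*

*Proof.* For $v_i\neq0$, let $\chi_i$ be the weighted sum of $\chi_r$ over the roles of player $i$. Her length $\ell_i$ is the same in all these roles. The hypothesis gives

$$\chi_i+\alpha+\beta\le|y_i|/|v_i|\le\kappa|y_i|/\ell_i.$$

For finite $p$, multiply by $\ell_i^p$ and sum. By (2) and Hölder's inequality,

$$(\alpha+\beta)\|\ell\|_p^p\le\kappa\|\ell\|_p^{p-1}\|y\|_p.$$

For $p=\infty$, use a player of maximum length, for whom $\chi_i\ge0$. In both cases, conclude with $\|v\|_p\le\|\ell\|_p$. □

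To prove (c), let $H(z)=F(\Pi z)+z-\Pi z$. The equilibria of $F+b$ are exactly the points $\Pi z$ with $H(z)=-b$. For $v=\Pi z-\Pi z'$, the projection inequality gives

$$\langle v_i,F_i(\Pi z)-F_i(\Pi z')\rangle\le\langle v_i,H_i(z)-H_i(z')\rangle.$$

Linearizing $F$ and applying Lemma 3 yields

$$\|v\|_p\le\frac\kappa\alpha\|H(z)-H(z')\|_p+o(\|v\|_p), \tag{8}$$

uniformly in $z$ and $z'$.

If $z'$ is near $z$ and $H(z')=H(z)$, then (8) gives $v=0$, and hence $z=z'$. By invariance of domain, $H$ is a local homeomorphism. It is proper because $H(z)-z$ is bounded. It is therefore a covering map of Euclidean space, and so a homeomorphism.

Thus the equilibrium is unique and continuous in $b$. Summing (8) over finer and finer subdivisions of the segment from $0$ to $b$ gives (3). Finally, (c) implies (a) by taking $b=0$. □

This subsection does not use connectedness. It needs (2) only for displacements of players whose strategy sets contain more than one point.

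### A.5 Proposition 1: Link Functions

Replace $\rho$ by its upper semicontinuous envelope, which is measurable. Inequality (2) passes to the envelope, since we may approach each role's strategy along its own sequence.

Let $\psi$ be an integral of $\rho^{p/(p-1)}$. For profiles $x,y$ of a rule, follow the path $x_r(t)=\psi^{-1}(\psi(y_r)+t\Delta_r)$. For almost every $t$, its velocity is $v_r=\Delta_r\,\rho(x_r(t))^{-p/(p-1)}$. Then (2) reads

$$\sum_{r:\,\Delta_r\ne0}|\Delta_r|^{p-2}\Delta_r\,\frac d{dt}G_r(x(t))\ge0.$$

Integrate over $[0,1]$ and sum over the interactions. Private costs add nonnegative terms, because their derivatives and $\psi$ are nondecreasing. This gives (4). □

### A.6 Theorem 2: Algorithms

Here "polynomial" refers to $L$ and $1/\epsilon$, with constants depending on $\Gamma$. The map $F$ and its first two derivatives are polynomially bounded. Let $D$ bound the diameters of the spaces $K_a$. Each algorithm below has polynomially many steps with polynomial Lipschitz constants, so polynomially many bits of precision suffice.

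If $x^+=\Pi(x-\eta g)$, the projection inequality gives

$$\langle g_i,x_i^+-x_i\rangle\le-\frac{|x_i^+-x_i|^2}\eta,\qquad \langle g_i,x_i-y\rangle\le\Big(|g_i|+\frac D\eta\Big)|x_i^+-x_i|\quad(y\in\mathcal X_i). \tag{9}$$

**ℓp-monotone languages.** Let $V_i$ be the vertex set of $\mathcal X_i$. Put $\mu=\epsilon/(D+\log L)$ and

$$\sigma_i(z_i)=\nabla\log\sum_{u\in V_i}e^{\langle z_i,u\rangle},\qquad H(z)=F(\sigma(z))+\mu z.$$

Each $D\sigma_i$ is a covariance matrix with eigenvalues in $[0,D^2]$. Suppose $y=DH(z)h$, and let $v=D\sigma(z)h$. Then $y=DF\,v+\mu h$ and $\langle v_i,h_i\rangle\ge|v_i|^2/D^2$. Lemma 3 gives $\|v\|_p\le\kappa D^2\|y\|_p/\mu$. Since $h=(y-DF\,v)/\mu$, the operator norm of $DH(z)^{-1}$ has a polynomial bound $B$ for all $z$. Also, $DH$ has a polynomial Lipschitz constant $\Lambda$.

Starting from $0$, take damped Newton steps $z^+=z-\eta\,DH(z)^{-1}H(z)$. Then

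$$|H(z^+)|\le(1-\eta)|H(z)|+\tfrac12\Lambda B^2\eta^2|H(z)|^2.$$

With $\eta=1/(1+\Lambda B^2|H(0)|)$, each step multiplies $|H|$ by at most $1-\eta/2$. After polynomially many steps, $|H(z)|\le\mu$.

Put $x=\sigma(z)$. Entropy on $V_i$ is at most $\log|V_i|$, so $\langle z_i,u-x_i\rangle\le\log|V_i|$ for all $u\in\mathcal X_i$. Hence $\langle F_i(x),x_i-u\rangle\le\mu D+\mu\log L=\epsilon$, which is (1).

**Supermodular languages.** Reverse the strategies of sorts with negative sign. For a small inverse-polynomial $\eta$, the matrix $I-\eta DF$ is entrywise nonnegative, so $x\mapsto\Pi(x-\eta F(x))$ preserves order. Its iterates from the least profile increase, and their total movement is at most $LD$. Within polynomially many steps, one step is short enough for (9) to give (1).

**One-sided potential languages.** Normalize so that $1\le|w|\le W$. Add $\frac\alpha2|x_i-u_i|^2$ to each private cost, where $u_i\in\mathcal X_i$ and $\alpha=\epsilon/(2D^2)$. This changes (1) by at most $\epsilon/2$.

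The network has a function $\Phi$ with $\nabla_i\Phi=w(x_i)F_i$. Private costs are compatible with this because either $d_a=1$ or $w_a$ is constant. Write $x$ for the players with $w>0$ and $y$ for the others.

For fixed $x$, the remaining game satisfies (2) with $p=2$ and gauge $\sqrt{|w|}$. By Appendix A.4, its equilibrium $y^*(x)$ is unique and has a polynomial Lipschitz constant in $x$.

We can approximate $y^*(x)$ to any inverse-polynomial accuracy. The Newton method finds $y$ satisfying (1) with tolerance $\theta'$. By (9), each block of $y^+=\Pi(y-F(y))$ is within $\sqrt{\theta'}$ of the corresponding block of $y$. Moreover, $y^+$ is an exact equilibrium of $F+b$ for $b=F(y)-F(y^+)+y^+-y$, so (3) bounds its distance from $y^*(x)$.

Every maximizer of $\Phi(x,\cdot)$ satisfies the equilibrium conditions, and hence equals $y^*(x)$. By Danskin's theorem, $U(x)=\max_y\Phi(x,y)$ has gradient $(w(x_i)F_i(x,y^*(x)))_i$. This gradient has a polynomial Lipschitz constant $\Lambda$.

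Take projected steps in $x$ with $\eta=1/\Lambda$, using $F(x,y)$ at a point $y$ accurate enough that the error from $F(x,y^*(x))$ is at most $\theta$. By (9), a step of length $s$ lowers $U$ by at least $s^2/(2\eta)-W\theta s$. This is at least $s^2/(4\eta)$ when $s\ge4\eta W\theta$. The range of $U$ is polynomial, so a shorter step occurs within polynomially many iterations. For small inverse-polynomial $\theta$ and $\theta'$, the current pair $(x,y)$ then satisfies (1), by (9). □

### A.7 Theorem 2: Gadgets

Call a type *rational* if its point is interior and rational and its unit vector is rational. Such types are dense. In this subsection, network matrices use rational types, profiles and weights. By perturbation, chains of influence between rational types can also be taken rational.

A *gadget* is a network matrix whose indices are divided into *terminals* and *helpers*, such that the helper block is a P-matrix or is empty. It *realizes* its Schur complement on the terminals. Realizable matrices are closed under positive rational scaling. They are also closed under sums, by identifying terminals of equal type and keeping helpers separate. The $1\times1$ matrix $(1)$ is realizable at every rational type.

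**Lemma 4.** *If a network matrix has a negative principal minor, then $(-1)$ is realizable at the type of one of its indices. Every reversing matrix has such a minor.*

*Proof.* Take a minimal principal submatrix with negative determinant, and add a small multiple of the identity. Its determinant stays negative and its proper principal minors become positive. Make one index the terminal. The Schur complement is a ratio of determinants and is negative.

If $M$ is reversing, then $M+\operatorname{diag}(-(Mu)_i/u_i)$ is singular. Adding a positive diagonal to a matrix with nonnegative principal minors gives a positive determinant. So $M$ has a negative principal minor. □

Let $S(\tau,\tau')$ consist of the pairs $(\beta,\gamma)$ for which some matrix $\left(\begin{smallmatrix}*&-\beta\\-\gamma&*\end{smallmatrix}\right)$ is realizable on terminals of types $\tau,\tau'$. It is a cone over $\mathbb Q$, and exchanging the types swaps the coordinates. Moreover,

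$$(\beta,\gamma)\in S(\tau,\tau'),\ \ (\beta',\gamma')\in S(\tau',\tau'')\quad\Longrightarrow\quad(\beta\beta',\gamma\gamma')\in S(\tau,\tau''). \tag{10}$$

To see this, join the two gadgets at the middle terminal. Add a large diagonal entry there and make that index a helper. Each new principal minor of the helper block is affine in the added entry with positive slope, so the block is a P-matrix. Eliminating the middle index last gives a positive multiple of the claimed pair.

By (10) and connectedness, every $S(\tau,\tau')$ contains a pair with $\beta\neq0$.

**Lemma 5.** *Suppose $\Gamma$ belongs to none of the three classes in Theorem 2. Then there are rational types $\tau_+,\tau_-$, possibly equal, and rationals $w_+>0>w_-$ with the following property. Label one or two terminals by signs, give them the types $\tau_\pm$, and let $W$ be the diagonal matrix of their values $w_\pm$. Then $W^{-1}Q$ is realizable for every rational symmetric $Q$.*

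*Proof.* By Lemma 2, there is a reversing matrix, which we perturb to be rational. By Lemma 4, $(-1)$ is realizable at some type $o$. Put $S=S(o,o)$. For each rational $\tau$, choose

$$(\beta_\tau,\gamma_\tau)\in S(o,\tau),\qquad(\beta'_\tau,\gamma'_\tau)\in S(\tau,o),\qquad\beta_\tau\beta'_\tau\ne0.$$

We use one observation twice. Any type $\tau\in\mathcal T$ is the first index of a $2\times2$ section with $J_{12}\ne0$ whose second type $\tau'$ and omitted roles are rational. Keeping those fixed, we may vary the first type near $\tau$ without changing the sign of $J_{12}$.

**Case 1: $S$ lies in the nonnegative quadrant.** By (10), $\beta_\tau$ and $\beta'_\tau$ have a common sign $\varsigma(\tau)$. For $(\beta,\gamma)\in S(\tau,\tau')$ we also have $\beta_\tau\beta\beta'_{\tau'}\ge0$. Thus $\varsigma_r\varsigma_sJ_{rs}\le0$ off the diagonal of every rational section.

By the observation, $\varsigma$ extends to a locally constant function on $\mathcal T$. It changes sign when $e$ is reversed, because $J_{12}$ does. This is impossible for $d_a\ge2$, where the unit sphere is connected. So all sorts are scalar, and $\varsigma(\xi,1)$ is constant on each $K_a$. By density, $\Gamma$ is supermodular, contrary to assumption.

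Hence, after a swap, $S$ contains a pair with $\beta<0$. If $\gamma\le0$, add it to its swap. If $\gamma>0$, multiply it by its swap. Either way, $(-1,-1)\in S$. By (10), $S$ is then a subspace of $\mathbb Q^2$ containing the diagonal.

**Case 2: $S=\mathbb Q^2$.** All off-diagonal entries are available at type $o$, and $(\pm1)$ correct the diagonal. Take $\tau_\pm=o$ and $w_\pm=\pm1$.

**Case 3: $S$ is the diagonal.** Here $\gamma_\tau\gamma'_\tau=\beta_\tau\beta'_\tau\ne0$, so we may define $w(\tau)=\beta_\tau/\gamma_\tau$. Multiply any $(\beta,\gamma)\in S(\tau,\tau')$ by $(\beta_\tau,\gamma_\tau)$ and $(\gamma_{\tau'},\beta_{\tau'})$. The product lies in $S$, which gives

$$w(\tau)\beta=w(\tau')\gamma. \tag{11}$$

Conversely, every rational pair satisfying (11) lies in $S(\tau,\tau')$. To obtain it, pass from $\tau$ to $\tau'$ through $o$ and multiply by a suitable element of $S$.

In particular, $w_rJ_{rs}=w_sJ_{sr}$ for rational sections. By the observation, $w$ is given near each type by the smooth formula $w(\tau')J_{21}/J_{12}$. It therefore extends smoothly to $\mathcal T$, and the identity holds for all sections. Every type influences a rational type, so the identity also shows that $w$ never vanishes.

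Next, $w(\xi,e)$ does not depend on $e$. Choose a rule, a profile with $x_r=\xi$, and a direction $e'$ for a role $s\ne r$ such that $A=D_sG_r\,e'\neq0$. The identity says that $w(\xi,e)\langle e,A\rangle=\langle e,B\rangle$ for all $e$ and some fixed vector $B$. Thus $B$ is parallel to $A$. So $w(\xi,\cdot)$ is constant off $A^\perp$, and everywhere by continuity. We obtain

$$w(x_r)D_sG_r=w(x_s)(D_rG_s)^{\top}\qquad(r\ne s). \tag{12}$$

Suppose role $r$ has dimension at least two. As a function of $x_r$, each field $A=D_sG_r\,e'$ is a gradient, because $G_r$ is. By (12), so is $w(x_r)A$. Hence $A$ and $\nabla w$ are linearly dependent. If $\nabla w(\xi)\ne0$ at an interior point, then a type $(\xi,e)$ with $e\perp\nabla w(\xi)$ is influenced by no type. This contradicts connectedness, so $w$ is constant on this sort.

The field $(w(x_r)G_r)_r$ now has a symmetric Jacobian, so condition 1 of Definition 5 holds. By assumption, condition 2 must fail for both $w$ and $-w$. For each sign, there is then a rational section $J$, with all its weights of that sign, such that the symmetric matrix $\operatorname{diag}(|w_r|)J$ is not positive semidefinite. This $J$ has a negative principal minor.

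Lemma 4 realizes $(-1)$ at a type $\tau_+$ of positive weight and at a type $\tau_-$ of negative weight. Put $w_\pm=w(\tau_\pm)$. The pairs in (11) provide the off-diagonal entries of $W^{-1}Q$, and $(\pm1)$ correct the diagonal. □

### A.8 Theorem 2: The Reduction

Take an instance of Fact 3 with $\nabla f=Qx+q$. Delete the entries of $Q$ of magnitude below $\epsilon_0/(2n)$. This changes each partial derivative by at most $\epsilon_0/2$. Label the variables by their signs, and put $A=W^{-1}Q$ and $b=W^{-1}q$.

By Lemma 5, we can fix finitely many gadgets, corresponding to the symmetric matrices $\pm(1)$ and $\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ under each labeling. A sum of copies scaled by the numbers $|Q_{ij}|$ gives a gadget $M$ that realizes $A$.

The helper block $P$ of $M$ is block diagonal. Its blocks are fixed P-matrices scaled by factors in $[\epsilon_0/(2n),2]$. So Fact 1 holds for $P$ with an inverse-polynomial $c$. Let $m\ge1$ be a polynomial bound on the absolute row sums of $M$. Write $M_{\mathrm{ht}}$ for the block with helper rows and terminal columns. For $x\in[0,1]^n$, all entries of $y^*(x)=-P^{-1}M_{\mathrm{ht}}x$ lie in $[-R,R]$ for a constant $R\ge1$.

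Build the network of Appendix A.1 with $t=\delta z$, where $z_i\in[0,1]$ for terminals and $z_i\in[-R,R]$ for helpers. Extend $b$ by zeros and set $\phi(0)=\delta b$. Since the rules are rational functions, the data are rational and

$$\delta^{-2}\frac{\partial f^{(i)}}{\partial z_i}=(Mz+b)_i+O(\delta\,\mathrm{poly}(n)).$$

Given $\theta\in(0,1)$, choose $\delta=\theta/\mathrm{poly}(n)$ so that the segments lie in the strategy spaces and the error term is at most $\theta/(8R)$. Put $s=\theta/(8mR^2)$ and $\epsilon=\delta^2s\theta/2$. We claim that every $\epsilon$-equilibrium satisfies

$$(Mz+b)_i(z_i-z_i')\le\theta\qquad\text{for all } i \text{ and all feasible } z_i'. \tag{13}$$

Otherwise, moving a fraction $s$ of the way to $z_i'$ lowers $\delta^{-2}f^{(i)}$ by more than

$$s\theta-2mR^2s^2-s\theta/4=s\theta/2,$$

so player $i$ gains more than $\epsilon$.

Write $z=(x,y)$ for terminals and helpers. The helper part of $Mz+b$ is $P(y-y^*(x))$. Applying (13) with $z_i'=y_i^*(x)$, and then Fact 1, gives $\|y-y^*(x)\|_\infty\le\sqrt{\theta/c}$. For the terminals, (13) now gives

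$$(Ax+b)_i(x_i-x_i')\le\theta+m\sqrt{\theta/c}.$$

Multiply by $|W_{ii}|$. For a sufficiently small inverse-polynomial $\theta$, we obtain $\varsigma_i(Qx+q)_i(x_i-x_i')\le\epsilon_0/2$, so $x$ solves the original instance. The network has polynomial size and polynomially bounded data, and $1/\epsilon$ is polynomial. □
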